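# Relevance Feedback for Cold Users over a Video Cover Tree: The Price of Session Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—Contextual tree bandits learn the best video for each context. We ask how many users are needed to learn the best way of also using a newcomer's own clicks over a session of $m$ searches. Each user has a hidden Lipschitz taste on a $d_V$-dimensional video space and clicks independently given that taste. The distribution of tastes is unknown and varies in a Lipschitz way with a $d_C$-dimensional context. We count the users who are served more than $\varepsilon$ below the optimum. On unit cubes, for large $m$ and $\varepsilon$ below a fixed inverse power of $m$, the logarithm of the minimax count has order $m^{d_V/(d_V+1)}+\log(1/\varepsilon)$, up to a factor $\log m$. The count therefore changes from polynomial to superpolynomial in $1/\varepsilon$ at $m=(\log\frac1\varepsilon)^{1+1/d_V+o(1)}$. For $m\le(\log\frac1\varepsilon)^\alpha$ with $\alpha<1+1/(d_V+1)$, it is $\varepsilon^{-(d_V+d_C+2)+o(1)}$, as for a single search. We prove the corresponding results, with different exponents, for click probabilities in $[1/4,3/4]$. The bounds concern the number of users, and our algorithm is not computationally efficient when $m$ grows.**

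***Index Terms*—Video retrieval, cold start, relevance feedback, contextual bandit, latent bandit, cover tree**

## I. Introduction

A video service knows little about a new user beyond her context. Feng *et al.* [1] index the videos by a cover tree and learn the best video for each context, with regret $\tilde O(T^{(d_V+d_C+1)/(d_V+d_C+2)})$. They observe that people with the same context may disagree, and they model the disagreement as independent noise. They contrast this approach with relevance feedback [2], which adapts to one person's responses. Their experiments single out *cold users*, who have made only a few searches.

A person's taste, however, persists from one search to the next. Suppose that the videos are the points $v\in[0,1]$, that half of the users click with probability $v$, and that the others click with probability $1-v$. Every video then has click rate $1/2$. Yet showing $v=1$ reveals the user's type, so a session of $m$ searches can reach click rate $1-1/(2m)$. The best use of such feedback depends on the population, and it must be learned from earlier users.

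This raises a question. *How many users does it take to learn optimal relevance feedback, and how does that number depend on $m$?*

A session visits $m$ videos, so direct discretization costs about $\varepsilon^{-md_V}$ users. We show that the true cost is much smaller. It is subexponential in $m$, and for short sessions the exponent of $1/\varepsilon$ does not depend on $m$.

Let $N^*(m,\varepsilon)$ be the minimax number of users served more than $\varepsilon$ below the optimum, in the model of Section III. Put $\kappa=1$ if click probabilities range over $[0,1]$, and $\kappa=2$ if they lie in $[1/4,3/4]$. For video and context spaces that are unit cubes, our contributions are as follows.

- We determine the price of session length. For $m\ge C$ and $\varepsilon\le m^{-1/(d_V+\kappa)}/C$,
$$\frac1C\Big(m^{\frac{d_V}{d_V+\kappa}}+\log\frac1\varepsilon\Big)\le\log N^*(m,\varepsilon)\le C\Big(m^{\frac{d_V}{d_V+\kappa}}+\log\frac1\varepsilon\Big)\log m .\tag{1}$$
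- We locate a sharp threshold. For $m=\lceil(\log\frac1\varepsilon)^\alpha\rceil$, the number $N^*$ is polynomial in $1/\varepsilon$ if $\alpha<1+\kappa/d_V$, and superpolynomial if $\alpha>1+\kappa/d_V$.
- We show that $N^*=\varepsilon^{-(d_V+d_C+2)+o(1)}$ if $\alpha<1+\kappa/(d_V+\kappa)$. In this range, feedback costs nothing in the exponent.

Section II discusses earlier work and Section III gives the model. Section IV presents the algorithm and its analysis. Section V proves the lower bounds, Section VI combines the bounds, and Section VII concludes.

## II. Related Work

For $m=1$, our problem is a Lipschitz contextual bandit [3], [4]. The benchmark there, as in [1], is the best video for the context. The example above shows that it can fall short of our benchmark by a constant.

Latent bandits [6], [7] give each user a hidden type. The closest work is that of Kwon *et al.* [5], who learn the optimal history-dependent strategy from short episodes. With $A$ arms, $M$ types and binary rewards, they need $\mathrm{poly}(A)+\mathrm{poly}(M,m)^{\min(M,m)}$ episodes at fixed accuracy. They also record the general bound $O(A)^m/\varepsilon^2$, and they show that moments of order $m$ determine the value of every strategy. We use this last observation. Our population may have infinitely many types, and both of their bounds are then exponential in $m$. Slivkins *et al.* [8] combine hidden tastes with a metric on documents, and learn ranked lists with one bandit algorithm per position.

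Several of our tools have precedents. Counting badly served users follows Kakade [9]. Discarding products of fine-scale terms is the idea of sparse grids [10]. Complex-analytic control of bias and variance is familiar from population recovery [11], [12]. The exponent in (1) comes from balancing metric entropy against information, as in [13]. Our main lower bound uses secret sharing from linear codes [14]. Hiding structure from all but a few action sequences also underlies the lower bound for latent MDPs in [15].

## III. Problem Formulation

### A. System Model

Users $t=1,2,\dots$ arrive one at a time. User $t$ has a context $c_t\in\mathcal C$, which the system observes and which may depend on the past. She also has a hidden *taste* $f:\mathcal V\to[0,1]$, drawn afresh from an unknown distribution $Q_{c_t}$.

She makes $m$ searches. At search $i$, the system shows a video $v_i$ and observes $y_i\in\{0,1\}$. Given $f$ and the past, $y_i=1$ with probability $f(v_i)$. A point of $\mathcal V$ may be shown repeatedly. The sequence $z=((v_i,y_i))_{i\le m}$ is her *transcript*.

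A *strategy* $\pi$ assigns a video to each binary string of length less than $m$. A click string $y\in\{0,1\}^m$ then determines a transcript $z_\pi(y)$. After seeing $c_t$, the system chooses a strategy $\pi_t$, possibly at random.

We treat two models together. In model $\kappa=1$, tastes take any values in $[0,1]$. In model $\kappa=2$, they take values in $[1/4,3/4]$.

### B. Context Space and Video Cover Tree

The context space has a distance $s_C$. For every $\rho\in(0,1]$, it has a known partition into at most $C_C\rho^{-d_C}$ cells of diameter at most $\rho$. The video space has a distance $l$.

**Assumption 1 (Cover tree).** *The videos are indexed by a known tree of nested partitions with root $\mathcal V$. Every cluster has at most $2^{d_V}$ children, and every cluster at depth $h$ has diameter at most $2^{-h}$.*

**Assumption 2 (Lipschitz conditions).** *Every taste satisfies $|f(v)-f(v')|\le l(v,v')$. For all contexts $c,c'$, the laws $Q_c$ and $Q_{c'}$ can be coupled so that $\mathbb E\|f-f'\|_\infty\le L_Cs_C(c,c')$.*

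By the *cube setting* we mean $\mathcal V=[0,1]^{d_V}$ and $\mathcal C=[0,1]^{d_C}$ with $d_V,d_C\ge1$, the maximum norm, the dyadic tree, and $L_C=1$.

The condition in [1] constrains a function only relative to its maximizer. Imposing that condition on each taste would not suffice. In the example of Section I, raise both tastes to $0.9$ at one hidden point of $[1/4,3/4]$. Both remain smooth relative to their maximizers, but no algorithm can find the best video for the population.

### C. Cold-Start Length and Regret

Write $\bar y=\frac1m\sum_iy_i$, $g^1=f$ and $g^0=1-f$. The value of a strategy under a distribution $Q$ is
$$\mu_Q(\pi)=\sum_{y\in\{0,1\}^m}\bar y\;\mathbb E_Q\prod_{i=1}^mg^{y_i}(v_i),\qquad v_i=\pi(y_1,\dots,y_{i-1}).$$
Put $\mu_c=\mu_{Q_c}$ and $\mu_c^*=\sup_\pi\mu_c(\pi)$. Coupling two sessions search by search gives
$$|\mu_c(\pi)-\mu_{c'}(\pi)|\le mL_Cs_C(c,c').\tag{2}$$

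User $t$ is *badly served* if $\mu_{c_t}(\pi_t)<\mu^*_{c_t}-\varepsilon$. The *cold-start length* $N^*(m,\varepsilon)$ is the least $n$ for which some algorithm, on every instance and every arrival process, serves at most $n$ users badly with probability at least $2/3$. The regret is
$$R_T=\mathbb E\sum_{t\le T}\big(\mu^*_{c_t}-\mu_{c_t}(\pi_t)\big).$$

Throughout, $C$ denotes a large constant that may change between occurrences. It never depends on $m$, $\varepsilon$, $T$ or the confidence parameter.

## IV. Session Cover Tree Algorithm

The algorithm explores by deciding only how many searches go to each coarse cluster. Within a cluster, it shows random videos. Signed weights then recover the values of all strategies, including adaptive strategies that work at much finer scales.

### A. Algorithm Description

Fix $s_0>d_V$ and $\lambda\in(1,2)$ with $\lambda^{s_0}>2^{d_V}$. The algorithm has a real parameter $s\ge s_0$ and integer parameters $h,r\ge0$ and $H\ge1$. Constants may depend on $s_0$ and $\lambda$, but not on $s,h,r,H$. For a polynomial $W(\zeta)$, let $[W]_H$ be the sum of its coefficients of degree at most $H$.

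*1) Signatures:* Call the clusters at depth $h$ *coarse*. The *signature* $\sigma$ of a transcript lists, for each coarse cluster $u$, its numbers $n_u^1$ of clicked searches and $n_u^0$ of unclicked searches. The *allocation* lists only the totals $n_u=n_u^0+n_u^1$. There are at most
$$S=(m+1)^{2\cdot2^{hd_V}}$$
signatures. Let $A\le S$ be the number of allocations, and put $B_\sigma=\prod_u\binom{n_u}{n_u^1}$.

*2) Probing:* Fix one representative video in each cluster at depth $h+H$. Let $P_u$ be the law of the representative reached from $u$ by repeatedly moving to a uniformly random child. A *probe* draws an allocation uniformly at random. For each $u$ in turn, it then shows $n_u$ independent videos from $P_u$.

*3) Weighting:* Let $v,v'\in u$ and $0\le j\le H$. If $v$ and $v'$ lie in the same cluster $D$ at depth $h+j$, put $p_j(v,v')=1/P_u(D)$. Otherwise put $p_j(v,v')=0$. Define
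$$\psi_\zeta(v,v')=1+\sum_{j=1}^H\zeta^{r+j}\big(p_j(v,v')-p_{j-1}(v,v')\big).$$

One probe gives a score $Y_z$ to every possible transcript $z=((v_i,y_i))_i$. If the probe's signature differs from that of $z$, then $Y_z=0$. Otherwise, match the searches of $z$ to the probe's searches having the same coarse cluster and the same click, in order of occurrence. If $v_i'$ is the video matched to $v_i$, set
$$Y_z=A\Big[\prod_{i=1}^m\psi_\zeta(v_i,v_i')\Big]_H .$$
The score depends on $z$ only through its clicks and its clusters at depth $h+H$. Hence there are at most $Z=2^{m(1+(h+H)d_V)}$ scores to maintain.

*4) Committing:* Algorithm 1 averages the scores and keeps the strategy with the best estimated value.

> **Algorithm 1: Session Cover Tree**
>
> **Input:** $\varepsilon,\delta\in(0,1)$ and parameters $s,h,r$.
>
> 1. Let $H$ be the least positive integer for which the bound in Lemma 1 is at most $\varepsilon/8$. Let $U$ be as in Lemma 2, and put $\tau=\varepsilon/(16S)$.
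> 2. Partition the contexts into $n_C\le C(m/\varepsilon)^{d_C}$ cells of diameter at most $\varepsilon/(8mL_C)$.
> 3. In each cell, give probes to the first $n_0=\lceil4U\tau^{-2}\log(2Zn_C/\delta)\rceil$ users.
> 4. For each $z$, clip these users' scores to $[-U/\tau,U/\tau]$, average them, and divide by $B_{\sigma(z)}$. Call the result $\widehat M(z)$.
> 5. Give all later users of the cell a strategy maximizing $\widehat\mu(\pi)=\sum_y\bar y\,\widehat M(z_\pi(y))$.

### B. Cold-Start Analysis

For a function $g$ on $\mathcal V$ and $v\in u$, let
$$\bar g_j(v)=\mathbb E_{v'\sim P_u}[p_j(v,v')g(v')]\quad(0\le j\le H),\qquad\bar g_{H+1}=g.$$
Thus $\bar g_j(v)$ is an average of $g$ over the cluster of $v$ at depth $h+j$. Put
$$g_\zeta=\bar g_0+\sum_{j=1}^{H+1}\zeta^{r+j}(\bar g_j-\bar g_{j-1}),\qquad M_Q(z)=\Big[\mathbb E_Q\prod_ig^{y_i}_\zeta(v_i)\Big]_H .$$
At $\zeta=1$ we have $g_\zeta=g$. So $M_Q(z)$ is a truncated version of the probability of the clicks in $z$. The first lemma bounds the effect of this truncation.

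**Lemma 1.** *For every distribution $Q$ of Lipschitz tastes in model $\kappa$ and every strategy $\pi$,*
$$\Big|\mu_Q(\pi)-\sum_y\bar y\,M_Q(z_\pi(y))\Big|\le C\lambda^{-H}\exp\big(Cm(\lambda^r2^{-h})^\kappa\big).$$

*Proof:* Let $F(\zeta)=\sum_y\bar y\,\mathbb E_Q\prod_ig_\zeta^{y_i}(v_i)$, with the videos chosen by $\pi$. We must bound $|F(1)-[F]_H|$.

Both $\bar f_j(v)$ and $\bar f_{j-1}(v)$ average values of $f$ from one cluster at depth $h+j-1$. They therefore differ by at most $2^{-(h+j-1)}$. Since $\lambda<2$, on the circle $|\zeta|=\lambda$ we can write
$$f_\zeta(v)=b+x,\qquad b=\bar f_0(v),\qquad|x|\le\eta:=C\lambda^r2^{-h}.$$
In either model, $|b+x|+|1-b-x|\le1+2\eta$. In model $\kappa=2$, use
$$|b+x|\le b+\operatorname{Re}x+\frac{|x|^2}{2b}$$
and the same inequality for $1-b$ and $-x$. The real parts cancel. In both models, therefore,
$$|g^0_\zeta(v)|+|g^1_\zeta(v)|\le1+4\eta^\kappa .$$

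The video $v_i$ depends only on earlier clicks. Summing over $y_m$, then $y_{m-1}$, and so on gives $|F(\zeta)|\le e^{4m\eta^\kappa}$ on the circle. By Cauchy's estimate, the coefficient of degree $k$ is at most $\lambda^{-k}e^{4m\eta^\kappa}$ in absolute value. Summing over $k>H$ proves the lemma. ■

The bias was bounded on a circle of radius greater than one. We bound the variance on a circle of radius less than one.

**Lemma 2.** *Let a probe be given to a user drawn from $Q$. For every transcript $z$ with signature $\sigma$,*
$$\mathbb EY_z=B_\sigma M_Q(z),\qquad\mathbb EY_z^2\le U:=CS\lambda^{sH}\exp\big(Cm(4^{-h}+\lambda^{-sr})\big).$$

*Proof:* The probe has the allocation of $z$ with probability $1/A$. Given that allocation, exactly $B_\sigma$ click strings produce the signature $\sigma$. For each of them, given $f$, the matched videos have the subprobability law
$$\prod_ig^{y_i}(v_i')\,P_{u_i}(dv_i'),\tag{3}$$
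where $u_i$ is the coarse cluster of $v_i$. The polynomial $\mathbb E_{v'}[g(v')\psi_\zeta(v,v')]$ differs from $g_\zeta(v)$ only in degree $r+H+1>H$. This proves the formula for the mean.

For a real polynomial $W=\sum_kW_k\zeta^k$, the Cauchy–Schwarz inequality and Parseval's identity give
$$[W]_H^2\le\Big(\sum_{k\le H}\lambda^{sk}\Big)\sum_kW_k^2\lambda^{-sk}\le C\lambda^{sH}\operatorname*{avg}_{|\zeta|=\lambda^{-s/2}}|W(\zeta)|^2 .\tag{4}$$

Under $v'\sim P_u$, the sequence $p_j(v,v')$ is a martingale with $p_0=1$ and $\mathbb Ep_j^2\le2^{jd_V}$. Its increments are centered and orthogonal. On the circle in (4), it follows that
$$\mathbb E|\psi_\zeta-1|^2\le\sum_{j\ge1}\lambda^{-s(r+j)}2^{jd_V}\le\omega^2:=C\lambda^{-sr}.$$
For $g\in\{g^0,g^1\}$, we have $0\le g\le1$ and $|g-\bar g_0|\le2^{-h}$. Hence
$$\begin{aligned}\mathbb E\big[g|\psi_\zeta|^2\big]&=\bar g_0+2\operatorname{Re}\mathbb E\big[(g-\bar g_0)(\psi_\zeta-1)\big]+\mathbb E\big[g|\psi_\zeta-1|^2\big]\\&\le\bar g_0+\theta,\qquad\theta:=4^{-h}+2\omega^2 .\end{aligned}$$
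Combining this with (3) and (4),
$$\mathbb EY_z^2\le CA\lambda^{sH}\,\mathbb E_Q\prod_u\binom{n_u}{n_u^1}\big(\bar f_0(u)+\theta\big)^{n_u^1}\big(1-\bar f_0(u)+\theta\big)^{n_u^0}.$$
By the binomial theorem, the product is at most $(1+2\theta)^m$. ■

A strategy has $2^m$ transcripts. The next lemma prevents their estimation errors from adding up to a factor of that size.

**Lemma 3.** *For every strategy $\pi$ and signature $\sigma$, at most $B_\sigma$ click strings $y$ give a transcript $z_\pi(y)$ with signature $\sigma$.*

*Proof:* For each coarse cluster, record the subsequence of clicks obtained in that cluster. There are $B_\sigma$ possible records. A record determines $y$: run $\pi$ and, whenever it enters a cluster, read the next unused click of that cluster. ■

**Theorem 1 (Upper Bound).** *Let Assumptions 1 and 2 hold in model $\kappa$, and let $m\ge1$ and $\varepsilon,\delta\in(0,1)$.*

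*(a) Fix $s>d_V$ and define $\gamma(s)$ by $1/\gamma(s)=1+\frac{\kappa s}{d_V(s+\kappa)}$. With suitable parameters and with probability at least $1-\delta$, the number of users that Algorithm 1 serves badly is at most*
$$\varepsilon^{-(s+d_C+2)}\exp\big(C_s\,m^{\gamma(s)}\log(2m)\big)\log\frac2{\varepsilon\delta}.$$

*(b) We have $\log N^*(m,\varepsilon)\le C\big(m^{d_V/(d_V+\kappa)}+\log\frac2\varepsilon\big)\log(2m)$.*

*Proof:* We use Freedman's inequality [16]. If $n$ martingale differences are bounded by $b$ and have conditional variances at most $U$, then their average exceeds $\tau$ in absolute value with probability at most $2\exp(-n\tau^2/(2U+2b\tau/3))$.

Consider a cell that receives $n_0$ users. Let $\bar Q$ be the average of their taste distributions. By Lemma 2, clipping changes each conditional mean by at most $\tau$. Apply Freedman's inequality with $b=2U/\tau$, and take a union bound over scores and cells. Since $M_Q$ is linear in $Q$, with probability at least $1-\delta$ every such cell satisfies
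$$|\widehat M(z)-M_{\bar Q}(z)|\le2\tau/B_{\sigma(z)}\quad\text{for all }z.$$

By Lemma 3, these errors change the value of any strategy by at most $2\tau S=\varepsilon/8$. Lemma 1, applied to $\bar Q$, adds $\varepsilon/8$. Inequality (2) adds another $\varepsilon/8$. Thus $|\widehat\mu(\pi)-\mu_c(\pi)|\le3\varepsilon/8$ for every strategy and every context in the cell. Only the users given probes can be badly served, and there are at most $n_Cn_0$ of them.

The choice of $H$ gives $\lambda^H\le(C/\varepsilon)\exp(Cm(\lambda^r2^{-h})^\kappa)$. Also, $4^{-h}\le(\lambda^r2^{-h})^\kappa$. Substituting,
$$n_Cn_0\le\varepsilon^{-(s+d_C+2)}\log\frac2{\varepsilon\delta}\cdot\exp\Big(C\big[2^{hd_V}\log(2m)+s+sm(\lambda^r2^{-h})^\kappa+m\lambda^{-sr}\big]\Big).\tag{5}$$

For (a), take $s_0=s$ and $\vartheta=\kappa s/(s+\kappa)$. Choose the least $h$ with $2^h\ge m^{1/(d_V+\vartheta)}$ and the least $r$ with $\lambda^r\ge2^{h\kappa/(s+\kappa)}$. Then $(\lambda^r2^{-h})^\kappa$ and $\lambda^{-sr}$ are both $O(2^{-h\vartheta})$. Moreover, $2^{hd_V}$ and $m2^{-h\vartheta}$ are both $O(m^{\gamma(s)})$. Now (5) gives (a).

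For (b), take $s_0=d_V+1$, $s=s_0+\log_\lambda m$, $r=1$, $\delta=1/3$, and the least $h$ with $2^h\ge m^{1/(d_V+\kappa)}$. Then $m\lambda^{-sr}\le1$, and (5) gives (b). ■

## V. Lower Bounds

We now work in the cube setting. For a subcube $i$ of side $w$, let $\varphi_i$ be the distance to its complement in the ambient Euclidean space, measured in the maximum norm. This function is $1$-Lipschitz and has height $w/2$ at the center. A linear combination of such functions over disjoint cubes, with coefficients in $[-1,1]$, is also $1$-Lipschitz.

We use the following standard estimate [17].

**Lemma 4.** *Suppose that $n$ adaptive searches are made and that $a$ is uniform among $K$ disjoint regions. Alternative $a$ differs from a reference model only in region $a$, where each click has Kullback–Leibler divergence at most $\iota$ from the reference to the alternative. Then the expected fraction of searches in region $a$ is at most $1/K+\sqrt{n\iota/(2K)}$.*

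*Proof:* Let $x_a$ be that expected fraction under the reference, so that $\sum_ax_a\le1$. By the chain rule and Pinsker's inequality, the fraction under alternative $a$ is at most $x_a+\sqrt{n\iota x_a/2}$. Average over $a$ and use concavity. ■

### A. Dependence on the Session Length

In the hard population, each user has one favorite cluster. Her mild preferences on a secret set of other clusters encode its address. A system that knows the secret can read the address within one session. A system that does not know it gains almost no information about it from a session.

**Theorem 2 (Long Sessions).** *In the cube setting and model $\kappa$, there is a constant $C$ with the following property. For every $m\ge C$ and every algorithm, there is an instance in which all users have the same context and, with probability at least $1/2$, each of the first $\lfloor\exp(m^{d_V/(d_V+\kappa)}/C)\rfloor$ users is served more than $m^{-1/(d_V+\kappa)}/C$ below the optimum.*

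*Proof:* Throughout, $m$ is sufficiently large.

*Step 1: Tastes.* Divide $\mathcal V$ into $2K=w^{-d_V}$ cubes of side $w$. Take $w$ to be the largest power of $1/2$ for which
$$I:=4mw^\kappa\le2^{-50}K.$$
Then $w\asymp m^{-1/(d_V+\kappa)}$ and $I\asymp K\asymp m^{d_V/(d_V+\kappa)}$.

Let $b=w$ if $\kappa=1$, and $b=1/2$ if $\kappa=2$. For signs $\xi\in\{\pm1\}^K$ and an address $a\in\{1,\dots,K\}$, define
$$f_{\xi,a}=b+\frac18\sum_{i=1}^K\xi_i\varphi_i+\varphi_{K+a}.$$
This is a valid taste in model $\kappa$. Removing the last term, or replacing the signs by zero, changes a click probability by at most $w/2$. All these probabilities lie in $[b/2,3/4]$. Each such change therefore has $\chi^2$ divergence at most
$$\frac{(w/2)^2}{b/8}\le4w^\kappa\tag{6}$$
in either direction. The same bound holds for the Kullback–Leibler divergence.

*Step 2: Populations.* Let $q=\lceil2\cdot10^5w^{-\kappa}\rceil$, $k=2\lfloor m/(8q)\rfloor$ and $k_0=\log_2K$. Then $k\asymp K$, $k\le K$ and $k_0\le k/40$.

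Fix a linear code $\mathcal L\subset\mathbb F_2^k$ such that every nonzero word of $\mathcal L$ or of its dual $\mathcal L^\perp$ has weight greater than $k/10$. A random subspace of dimension $k/2$ has this property with positive probability. Indeed, there are at most $2^{0.47k}$ words of weight at most $k/10$, and each nonzero word belongs to the subspace, or to its dual, with probability at most $2^{-k/2}$ in each case.

The secret is an injection $J:\{1,\dots,k-k_0\}\to\{1,\dots,K\}$. To draw a taste from $Q_J$:

- draw a uniform word $x\in\mathcal L$;
- set $\xi_{J(i)}=(-1)^{x_i}$ for $i\le k-k_0$;
- read the address $a$ from the last $k_0$ bits of $x$;
- draw the other signs independently and uniformly.

Under the reference population $Q_0$, all signs and the address are independent and uniform.

*Step 3: The secret is valuable.* Given $J$, show the center of each cube $J(i)$ exactly $q$ times, and estimate its sign by comparing the click rate with $b$. This uses at most $m/4$ searches. By Chebyshev's inequality, each estimate is wrong with probability at most
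$$\frac{3b/2}{q(w/16)^2}\le\frac1{400}.$$
By Markov's inequality, at most $k/40$ estimates are wrong with probability at least $0.9$. In that case, filling the last $k_0$ bits arbitrarily gives a word within distance $k/20$ of $x$. The nearest codeword is then $x$, which gives $a$.

Spend the remaining searches at the center of the decoded cube. This shows that
$$\sup_\pi\mu_{Q_J}(\pi)\ge b-\frac14\cdot\frac w{16}+\frac34\cdot0.9\cdot\frac w2\ge b+0.3w .$$
Under $Q_0$, condition on $\xi$ and apply Lemma 4 with (6). Every strategy satisfies
$$\mu_{Q_0}(\pi)\le b+\frac w{16}+\frac w2\Big(\frac1K+\sqrt{\frac I{2K}}\Big)\le b+0.1w .$$
Let $\Delta(J,\pi)$ be the total variation distance between the transcript laws of $\pi$ under $Q_J$ and $Q_0$. We conclude that
$$\pi\text{ is within }w/10\text{ of optimal for }Q_J\quad\Longrightarrow\quad\Delta(J,\pi)\ge w/10.\tag{7}$$

*Step 4: One session reveals few signs.* Fix $\pi$ and work under $Q_0$, conditionally on $a$. Each search involves at most one sign. Given the transcript $z$, the signs are therefore independent. Call their conditional means $\beta_1,\dots,\beta_K$. Bayes' rule gives
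$$P(z\mid\xi)=P(z)\prod_i(1+\beta_i\xi_i).$$
Let $P_*$ be the transcript law when all signs are replaced by zero. By the Cauchy–Schwarz inequality, and then (6) applied search by search,
$$\mathbb E\prod_i(1+\beta_i^2)^{1/2}=\sum_z\big(\mathbb E_\xi P(z\mid\xi)^2\big)^{1/2}\le\Big(\mathbb E_\xi\sum_z\frac{P(z\mid\xi)^2}{P_*(z)}\Big)^{1/2}\le e^{I/2}.$$
Let $\mathcal G$ be the event $\sum_i\beta_i^2\le2^{-44}K$. Since $1+\beta_i^2\ge2^{\beta_i^2}$, Markov's inequality gives
$$\mathbb P(\mathcal G^c)\le e^{I/2}\,2^{-2^{-45}K}\le e^{-K/C}.$$

*Step 5: One session almost never detects the secret.* Given $J$, let $x\in\mathbb F_2^k$ be the word encoded by $(\xi,a)$ as in Step 2. The density of $Q_J$ with respect to $Q_0$ is
$$\frac{2^k}{|\mathcal L|}\mathbb I\{x\in\mathcal L\}=\sum_{\chi\in\mathcal L^\perp}(-1)^{\chi\cdot x}.$$
Taking its conditional expectation, the likelihood ratio of the pair $(a,z)$ is
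$$\Lambda_J=1+\sum_{\chi\in\mathcal L^\perp\setminus\{0\}}\pm\prod_{i\le k-k_0:\,\chi_i=1}\beta_{J(i)} .$$
Each product has at least $k/10-k_0\ge k/20$ factors.

On $\mathcal G$, the average of the numbers $|\beta_i|$ is at most $2^{-22}$. For a uniformly random injection $J$, Maclaurin's inequality bounds the expected product of $j$ distinct factors $|\beta_{J(i)}|$ by $2^{-22j}$. Hence, on $\mathcal G$,
$$\mathbb E_J|\Lambda_J-1|\le2^k2^{-22k/20}=2^{-k/10}.$$
The total variation distance for $(a,z)$ equals $\mathbb E_{Q_0}(1-\Lambda_J)_+$, and the integrand is at most one. Together with Step 4, this gives
$$\mathbb E_J\,\Delta(J,\pi)\le e^{-K/C}\quad\text{for every }\pi.\tag{8}$$

*Step 6: Many sessions.* Run the algorithm under $Q_0$, and let $\pi_t$ be its strategies. They are independent of the random $J$. Couple this run with the run under $Q_J$ so that, if the runs agree before user $t$, they first differ at that user with probability $\Delta(J,\pi_t)$.

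By (7), (8) and Markov's inequality, the probability that the runs differ within $n$ users, or that one of $\pi_1,\dots,\pi_n$ is within $w/10$ of optimal for $Q_J$, is at most
$$n(1+10/w)e^{-K/C}.$$
This is at most $1/2$ for $n\le e^{K/(2C)}$. Some fixed $J$ satisfies the same bound. Taking $Q_c=Q_J$ for all $c$ proves the theorem. ■

### B. Dependence on the Accuracy

The second bound is the usual construction for Lipschitz contextual bandits [3], [4], applied to sessions.

**Proposition 1.** *In the cube setting and either model, $N^*(m,\varepsilon)\ge\varepsilon^{-(d_V+d_C+2)}/(Cm)$ whenever $\varepsilon\le m^{-1/(d_V+2)}/C$.*

*Proof:* Divide both spaces into cubes of dyadic side $w\in[16\varepsilon,32\varepsilon)$. We may assume $w\le1/32$. For each context cube $u$, choose an independent uniform video cube $a_u$. Give every user with context $c\in u$ the taste
$$f(v)=\tfrac12+\min\{\varphi_{a_u}(v),\varphi_u(c)\}.$$
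Assumption 2 holds. Send $n_1=\lfloor w^{-d_V-2}/(200m)\rfloor\ge1$ users to the center of each context cube.

Condition on the choices for the other context cubes and apply Lemma 4 with $\iota=4w^2$. The expected fraction of searches at $u$ that fall in $a_u$ is at most $w^{d_V}+0.1\le0.15$. A strategy within $\varepsilon$ of optimal needs an expected fraction of at least $7/8$. So the expected fraction of well-served users is below $0.18$.

By Markov's inequality, more than half of the $n_1w^{-d_C}$ users are badly served with probability at least $0.64$. The same holds for some fixed choice of the cubes $a_u$. ■

## VI. Complexity Analysis

**Number of users.** Theorem 1(b) is the upper bound in (1). For the lower bound, Theorem 2 gives $\log N^*\ge m^{d_V/(d_V+\kappa)}/C$, and Proposition 1 gives $\log N^*\ge\log(1/\varepsilon)-\log(Cm)$. Adding a sufficiently large multiple of the first inequality to the second proves (1).

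**Theorem 3 (Thresholds).** *Consider the cube setting and model $\kappa$. Fix $\alpha>0$ and let $\varepsilon\to0$.*

*(a) If $\alpha<1+\kappa/(d_V+\kappa)$ and $m\le\lceil(\log\frac1\varepsilon)^\alpha\rceil$, then $N^*=\varepsilon^{-(d_V+d_C+2)+o(1)}$.*

*(b) If $\alpha<1+\kappa/d_V$ and $m\le\lceil(\log\frac1\varepsilon)^\alpha\rceil$, then $N^*\le\varepsilon^{-O(1)}$.*

*(c) If $\alpha>1+\kappa/d_V$ and $m=\lceil(\log\frac1\varepsilon)^\alpha\rceil$, then $N^*$ exceeds every fixed power of $1/\varepsilon$.*

*Likewise, for $T$ users and $m=\lceil(\log T)^\alpha\rceil$, the minimax regret is $T^{1-\Omega(1)}$ if $\alpha<1+\kappa/d_V$, and $T^{1-o(1)}$ if $\alpha>1+\kappa/d_V$.*

*Proof:* As $s$ increases from $d_V$ to infinity, $1/\gamma(s)$ increases from $1+\kappa/(d_V+\kappa)$ to $1+\kappa/d_V$. Whenever $\alpha\gamma(s)<1$, Theorem 1(a) gives $N^*\le\varepsilon^{-(s+d_C+2)-o(1)}$.

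In case (a), this holds for every $s>d_V$, and Proposition 1 gives the matching lower bound. In case (b), it holds for some $s$. Case (c) follows from Theorem 2.

For the regret upper bound, choose $s$ with $\alpha\gamma(s)<1$, and take $\delta=1/T$ and $\varepsilon=T^{-1/(s+d_C+3)}$. Then
$$R_T\le n_Cn_0+\varepsilon T+1\le T^{1-1/(s+d_C+3)+o(1)}.$$
If $\alpha>1+\kappa/d_V$, Theorem 2 covers all $T$ users once $T$ is large. It gives $R_T\ge Tm^{-1/(d_V+\kappa)}/C=T^{1-o(1)}$. ■

Table I compares these results with the general bound recorded in [5]. That bound is applied to a video net of mesh of order $\varepsilon/m$, for a single context.

**TABLE I: Logarithm of the number of users, with $\ell=\log(1/\varepsilon)$ and $\gamma=d_V/(d_V+\kappa)$**

| | Fixed $m$, $\varepsilon\to0$ | Range of (1) |
|---|---|---|
| General bound [5] | $(md_V+2+o(1))\,\ell$ | $O(m\ell)$ |
| Upper bound, this paper | $(d_V+d_C+2+o(1))\,\ell$ | $O((m^\gamma+\ell)\log m)$ |
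| Lower bound, this paper | $(d_V+d_C+2-o(1))\,\ell$ | $\Omega(m^\gamma+\ell)$ |

**Space and time.** Algorithm 1 records at most $n_0$ transcripts per context cell. For fixed $\varepsilon$ and $\delta$, its storage does not grow with the number of users. Steps 4 and 5 can be carried out by enumerating the $Z$ transcript classes and using backward induction. This takes time polynomial in $1/\varepsilon$ for fixed $m$, but the degree of the polynomial grows with $m$.

## VII. Conclusions

Learning optimal relevance feedback for Lipschitz tastes needs a number of users that grows as a stretched exponential in the session length. We determined the exponent of that growth, and with it the session length at which learning stops being polynomial. For the short sessions typical of cold users, the number of users has the same exponent in $1/\varepsilon$ as learning one best video per context.

This paper leaves three points unsettled. For $1+\kappa/(d_V+\kappa)\le\alpha<1+\kappa/d_V$, we show that the cold-start length is polynomial but do not identify its exponent. Our regret result locates the threshold but not the exact exponent below it. Finally, we give no efficient planning method for growing $m$.

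## References

[1] Y. Feng, P. Zhou, J. Xu, S. Ji, and D. Wu, "Video big data retrieval over media cloud: A context-aware online learning approach," *IEEE Trans. Multimedia*, 2019.

[2] Y. Rui, T. S. Huang, M. Ortega, and S. Mehrotra, "Relevance feedback: A power tool for interactive content-based image retrieval," *IEEE Trans. Circuits Syst. Video Technol.*, 1998.

[3] T. Lu, D. Pál, and M. Pál, "Contextual multi-armed bandits," in *Proc. AISTATS*, 2010.

[4] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, 2014.

[5] J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor, "Tractable optimality in episodic latent MABs," in *Proc. NeurIPS*, 2022, arXiv:2210.03528.

[6] O.-A. Maillard and S. Mannor, "Latent bandits," in *Proc. ICML*, 2014.

[7] J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed, and C. Boutilier, "Latent bandits revisited," in *Proc. NeurIPS*, 2020.

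[8] A. Slivkins, F. Radlinski, and S. Gollapudi, "Ranked bandits in metric spaces: Learning diverse rankings over large document collections," *J. Mach. Learn. Res.*, 2013.

[9] S. M. Kakade, "On the sample complexity of reinforcement learning," Ph.D. thesis, University College London, 2003.

[10] H.-J. Bungartz and M. Griebel, "Sparse grids," *Acta Numerica*, 2004.

[11] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," in *Proc. FOCS*, 2013.

[12] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

[13] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

[14] J. L. Massey, "Minimal codewords and secret sharing," in *Proc. 6th Joint Swedish-Russian Workshop on Information Theory*, 1993.

[15] J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor, "RL for latent MDPs: Regret guarantees and a lower bound," in *Proc. NeurIPS*, 2021.

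[16] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.
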